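# Benign overfitting at the algorithmic threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparametrization is believed to make interpolation tractable, and training is believed to select an interpolant of small norm, which then generalizes. We study how these two ideas fit together for two-layer ReLU networks of unrestricted width. The data are $n=d^\kappa$ noisy samples on the sphere in $\mathbb R^d$, where $\kappa>1$ is not an even integer.

We call a network stable if its neurons come from a random initialization through maps that are not too sensitive to that initialization. The maps may depend on the data in any way. To fit noise of variance $\tau^2$, a stable network needs total weight $\tau\sqrt{n/d}/A$ asymptotically, for an explicit constant $A$, and a polynomial-time algorithm attains this threshold. Our main result is that every stable network that fits the data at the threshold is consistent.

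For $\kappa>2$, the norm alone does not account for this. The ball of the same radius contains networks that fit equally well and have excess risk at least $c\tau^2\log\kappa$.

## 1 Introduction

Bartlett, Montanari and Rakhlin [BMR21] organize the theory of deep learning around two hypotheses. The first is that overparametrization makes it easy to fit the data. The second is that training selects a fit made of a simple part, which predicts, and a spiky part, which absorbs the noise harmlessly. They verify both in linear regimes. Beyond those regimes, they point to the variation norm of a two-layer network as the relevant inductive bias [Bac17, CB20], and to random constraint satisfaction problems as a guide to tractability.

These two suggestions are in tension. In random optimization problems, efficient algorithms often stop a constant factor short of the optimum. Norm-based explanations of benign overfitting cannot afford a constant factor, because any spare norm can be spent on a component that is invisible on the sample and large elsewhere. A theorem about the minimum-norm interpolant may therefore say nothing about the interpolants that can be computed.

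We show that for ReLU networks the two hypotheses can be reconciled by accounting for how the neurons are produced.

**Tractability.** Networks built from stable transformations of a random initialization can fit the noise once their weight reaches an explicit threshold, and not before. The threshold is attained in polynomial time, with $O(n)$ parameters.

**Generalization.** Every stable network that fits the data at this threshold overfits benignly. When $n\gg d^2$, the threshold is strictly above the minimum norm, by a factor that is unbounded in $\kappa$. There is then room in the norm ball for harmful solutions, but none of them is stable.

Benign overfitting is well understood for linear and kernel models [BLLT20, GMMM21]. For general norms and Gaussian features, [KZSS21] derive it by matching the norm of the interpolant with a Gaussian width. We follow that idea, with a smaller width and a different proof. Recent extensions to other norms and distributions concern linear regression [BS26, KB26]. For nonlinear networks, [FCB22] treat classification with $d\gg n$. Other limitations of uniform convergence appear in [NK19, BL21].

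On the computational side, [BELM20] memorize with total weight that is optimal up to logarithmic factors, and [KP24] approximate the weight-decay objective within $O(\sqrt{\log n})$ when $n\asymp d$. In the same proportional regime, [MU25] use dynamical mean field theory to predict a norm threshold for gradient flow, and [MZ26] study algorithmic thresholds at bounded width. The form of our constant comes from spherical spin glasses, where it is achieved by Hessian ascent [Sub21] and cannot be exceeded by Lipschitz algorithms [HS25].

### 1.1 Overview

Section 2 defines stable networks and states the results. Section 3 bounds their correlation with noise, with a sharp constant. Section 4 turns this into consistency, by treating the samples with small noise as a validation set. Section 5 shows that a distribution of neurons with small Fisher information about the data produces a spiky function. Section 6 applies this to an efficient algorithm, and Section 7 applies it to construct harmful solutions. Section 8 lists what remains open. Auxiliary proofs are in the appendix.

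## 2 Stable networks

### 2.1 Preliminaries

Let $d\to\infty$ with $\log n/\log d\to\kappa$, where $\kappa>1$ is not an even integer. Let $p$ be the smallest even integer larger than $\kappa$. For some $c>0$,
$$d^{\max(1,p-2)+c}\le n\le d^{p-c}.\tag{1}$$

We observe $y_i=f^*(x_i)+\xi_i$ for $i\le n$. The $x_i$ are independent and uniform on the sphere of radius $\sqrt d$. The $\xi_i$ are i.i.d., symmetric, independent of the $x_i$, and have variance $\tau^2\in(0,\infty)$. We assume that
$$\pi(u):=\mathbb P(|\xi|\le u)>0\quad\text{for all }u>0.$$
This covers Gaussian noise and the corruption of a fraction of the labels.

We write $|v|$ for the Euclidean norm, $\|M\|$ for the operator norm, and $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$. A function is identified with its vector of values on the sample, so the empirical risk is $\widehat L(f)=\|y-f\|_n^2$.

Let $\sigma(s)=\max(s,0)$. The variation norm $\|f\|_\sigma$ is the least total variation of a signed measure $\nu$ on $\mathbb S^{d-1}$ with $f(x)=\int\sigma(w\cdot x)\,\nu(dw)$. Fix $\eta>0$, sufficiently small in terms of $\kappa$. We assume
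$$\|f^*\|_\sigma\le\tfrac12d^{-\eta}\sqrt{n/d}.$$

**Definition 2.1.** Let $g$ be a standard Gaussian vector of any dimension. A weakly differentiable map $\Phi$ with values in $\mathbb S^{d-1}$ is *stable* if $\mathbb E\|D\Phi(g)\|^2\le d^{-4\eta}$. The class $\mathcal S_\beta$ consists of the functions
$$f(x)=f_0(x)+\sum_{k=1}^Ka_k\,\mathbb E_g\,\sigma(\Phi_k(g)\cdot x),$$
where the $\Phi_k$ are stable and
$$K\le d^\eta,\qquad \sum_k|a_k|\le\beta\sqrt{n/d},\qquad \|f_0\|_\sigma\le d^{-\eta}\sqrt{n/d}.$$

Mean-field training [MMN18, CB18] produces networks of this form, with one flow map for each sign of the output weight. So does averaging a finite network with exchangeable neurons over its random seed. The initialization $g/|g|$ has $\mathbb E\|D\Phi\|^2\approx1/d$, so stability allows training to amplify perturbations of the seed by $d^{1/2-2\eta}$.

The term $f_0$ is unrestricted apart from its norm and can carry learned features. The bound on $K$ is needed because constant maps are stable.

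Define
$$D_p(q)=\frac1{2\pi}\sum_{j\ge p/2-1}\binom{2j}{j}\frac{q^{2j}}{4^j},\qquad A_p=\int_0^1\sqrt{D_p(q)}\,dq,\qquad E_p=\inf_\varphi\frac12\int_0^1\Big(D_p\varphi+\frac1\varphi\Big)dq.\tag{2}$$
The infimum is over positive, concave, nonincreasing functions on $[0,1]$. For example, $D_2(q)=(2\pi)^{-1}(1-q^2)^{-1/2}$, $A_2\approx0.478$ and $A_4\approx0.213$.

**Lemma 2.2.** *We have $E_2=A_2$. For $p\ge4$, we have $E_p^2/A_p^2\ge1+c\log p$, where $c>0$ is an absolute constant. Both functionals in (2) are continuous under $L^1$ perturbations of $D_p$ among nonnegative functions.*

### 2.2 Main results

All parameters below are fixed as $d\to\infty$. "With high probability" means with probability tending to one.

**Theorem 2.3.** *Fix $\beta,u>0$ and $\epsilon\in(0,1]$. The following hold with high probability.*

*(a) Every $f\in\mathcal S_\beta$ has $\widehat L(f)^{1/2}\ge\tau-\beta A_p-o(1)$.*

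*(b) If $\beta=(1+\epsilon)\tau/A_p$, then every $f\in\mathcal S_\beta$ with $\widehat L(f)\le\epsilon^2\tau^2$ satisfies*
$$\|f-f^*\|_{L^1}\le7\Big(u^2+\frac{4\epsilon\tau^2}{\pi(u)}\Big)^{1/2}.$$

After optimizing over $u$, the bound tends to zero with $\epsilon$. It is $O(\tau\epsilon^{1/3})$ for Gaussian noise and $O(\tau\epsilon^{1/2})$ for noise with an atom at zero. It does not depend on $\kappa$. If $|f^*|\le B$, then $f$ clipped to $[-B,B]$ has excess square risk at most $2B\|f-f^*\|_{L^1}$.

The next theorem shows that the threshold in part (a) is sharp.

**Theorem 2.4.** *Fix $\epsilon\in(0,1]$ and let $\beta=(1+\epsilon)\tau/A_p$. With high probability there is a function $\Delta$ such that*
$$f^*+\Delta\in\mathcal S_\beta,\qquad\widehat L(f^*+\Delta)\le\epsilon^2\tau^2,\qquad\|\Delta\|_{L^2}=o(1).$$
*Given $(x_i,\xi_i)_{i\le n}$, a randomized algorithm computes, in polynomially many arithmetic operations, a network with $O_\epsilon(n/d)$ neurons and norm at most $\beta\sqrt{n/d}$. With high probability this network is within $\epsilon\tau$ of $\Delta$, both on the sample and in $L^2$.*

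The algorithm takes the noise as input, since learning an arbitrary $f^*$ is a separate computational problem. If the noise has finite support, it can be recovered by rounding the residuals of any estimator that is uniformly consistent on the sample. For a single neuron $f^*(x)=\sigma(w^*\cdot x)$ with $|w^*|=1$, the estimate $\widehat w=(2/n)\sum_iy_ix_i$ suffices.

Without stability, Theorem 2.3 fails.

**Theorem 2.5.** *Fix $e\ge0$ and $\epsilon>0$. With high probability there is a function $f$ such that*
$$\|f\|_\sigma\le(1+\epsilon)\frac{\sqrt{\tau^2+e^2}}{E_p}\sqrt{\frac nd},\qquad\widehat L(f)\le\epsilon,\qquad\|f-f^*-e\|_{L^2}=o(1).$$

Suppose $\kappa>2$, take any $e^2<\tau^2(E_p^2/A_p^2-1)$, and let $\epsilon$ be small. The norm of this $f$ is strictly below the threshold for stable networks, and its excess risk tends to $e^2$. Hence no bound that holds uniformly over a variation-norm ball can prove Theorem 2.3(b), even if it is restricted to networks with arbitrarily small training error.

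## 3 The complexity of stable networks

An event holds *with very high probability* if its complement has probability $O(d^{-K})$ for every $K$. We write $X\prec Y$ if $\|X\|_{L^q}=O(d^\epsilon Y)$ for all fixed $q$ and $\epsilon>0$. All variables to which we apply this notation have polynomially bounded moments, so it suffices to bound them with very high probability.

### 3.1 A smooth surrogate

Write $x_i=\sqrt d\,z_i/|z_i|$, where $Z=(z_1,\dots,z_n)$ has independent standard Gaussian entries. An algorithm can generate $Z$ by sampling the radii. Let $P_k$ be the projection on spherical harmonics of degree $k$, and define $h$ by
$$P_{\ge p}\,\sigma(w\cdot x)=h(w\cdot x).$$

Let $\gamma$ denote Gaussian measure, and let $\sigma_{\ge p}$ be $\sigma$ with its Hermite components of degree below $p$ removed. This function is even. If $\mu_k$ denotes the $k$th coefficient in the orthonormal Hermite basis, then $\sum_{k\ge p}\mu_k(\sigma)^2q^k$ has second derivative $D_p$.

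Given $\epsilon_0>0$, fix a finite sum $\psi(s)=\sum_jc_j\cos(\omega_js)$ that is orthogonal in $L^2(\gamma)$ to polynomials of degree below $p$, with
$$\|\psi'-\sigma_{\ge p}'\|_{L^2(\gamma)}\le\epsilon_0.$$
Such a $\psi$ exists because even polynomials are limits of finite differences of cosines in $\omega$, and finitely many Hermite coefficients can be corrected with fixed cosines.

Extend $\psi$ off the unit sphere by
$$\phi(q,s)=\sum_jc_je^{-\omega_j^2(1-q)/2}\cos(\omega_js),\qquad\phi_m(z)=\phi(|m|^2,m\cdot z).$$
With $\Xi(q)=\sum_k\mu_k(\psi)^2q^k$, direct calculation gives
$$\mathbb E\phi_m=0,\qquad\mathbb E\phi_m\phi_{m'}=\Xi(m\cdot m'),\qquad\mathbb E\,\partial_s^2\phi(|m|^2,m\cdot z)^2=\Xi''(|m|^2).$$
Define $A_\psi$ and $E_\psi$ by (2), with $\Xi''$ in place of $D_p$. Since $\|\Xi''-D_p\|_{L^1}\le\sum_{k\ge p}k|\mu_k(\psi)^2-\mu_k(\sigma)^2|=O(\epsilon_0)$, they converge to $A_p$ and $E_p$ as $\epsilon_0\to0$.

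For $\lambda\in\mathbb R^n$, set
$$H_\lambda(m)=\frac1{\sqrt{nd}}\sum_i\lambda_i\phi_m(z_i),\qquad M_\lambda(m)=\frac1{\sqrt{nd}}\sum_i\lambda_i\,\partial_s^2\phi(|m|^2,m\cdot z_i)(z_iz_i^\top-I).$$
Note that $H_\lambda(0)=0$. Because $2\partial_q\phi=-\partial_s^2\phi$, the difference $\nabla^2H_\lambda(m)-M_\lambda(m)$ has the form $mb^\top+bm^\top$.

**Lemma 3.1.** *Let $F_i(u,z)$ be indexed by $u$ in a bounded subset of $\mathbb R^{O(d)}$. Suppose it is Lipschitz in $u$, with a constant polynomial in $d$ and $|z|$. Let*
$$S=\sup_u\Big|\frac1{\sqrt{nd}}\sum_i\big(F_i(u,z_i)-\mathbb EF_i(u,z_i)\big)\Big|.$$

*(a) If the $F_i(u,z_i)$ have polylogarithmic sub-exponential norms, then $S\prec1$.*

*(b) Suppose $|F_i|$ is polylogarithmically bounded, $\|F_i(u,\cdot)\|_{L^2}\le r$, and $\|F_i(u,\cdot)-F_i(u',\cdot)\|_{L^2}\le r|u-u'|$. Then $S\le Cr+o(1)$ with very high probability.*

**Lemma 3.2.** *Let $\lambda$ be deterministic with bounded entries, and fix $\epsilon>0$. The following hold with very high probability.*

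*(a) For a constant $C$ that does not depend on $\psi$,*
$$\sup_{|w|=1}\Big|\frac1{\sqrt{nd}}\sum_i\lambda_ih(w\cdot x_i)-H_\lambda(w)\Big|\le C\epsilon_0.$$

*(b) On the ball of radius $3$, $|H_\lambda(m)-H_\lambda(m')|\le C_\psi|m-m'|+o(1)$. Also, $\sup|\nabla H_\lambda|+\sup\|\nabla^2H_\lambda\|\prec1$ on this ball.*

*(c) Let $v(m)=\|\lambda\|_n^2\,\Xi''(|m|^2)$. For all $|m|\le1$, at most $2\log^2d$ eigenvalues of $\nabla^2H_\lambda(m)$ exceed $2\sqrt{v(m)}+\epsilon$. Uniformly in $m$, the spectral distribution of $M_\lambda(m)$ is weakly asymptotic to the semicircle law of variance $v(m)$.*

### 3.2 A single population

The next bound is related to the stochastic control description of message passing [EMS21] and to the high-entropy paths of [SS24]. What matters here is that it holds for all stable maps at once, including those chosen after seeing the data.

**Lemma 3.3.** *Let $\lambda$ be deterministic and bounded. With high probability, every stable $\Phi$ satisfies*
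$$\big|\mathbb E_gH_\lambda(\Phi(g))-H_\lambda(\mathbb E_g\Phi(g))\big|\le A_\psi\|\lambda\|_n+o(1).$$

*Proof.* Fix data satisfying Lemma 3.2. Write $g=B_1$ for a Brownian motion $B$, and let $m_t=\mathbb E[\Phi(B_1)\mid B_t]$. This martingale stays in the unit ball. By the Clark–Ocone formula, $dm_t=J_t\,dB_t$ with $J_t=\mathbb E[D\Phi(B_1)\mid B_t]$. In particular, $\mathbb E\|J_t\|^2\le d^{-4\eta}$.

Let $V(0)=0$ and $V'(q)=\|\lambda\|_n\sqrt{\Xi''(q)}+\epsilon$. By Lemma 3.2(c),
$$\tfrac12\operatorname{tr}\big(\nabla^2H_\lambda(m_t)J_tJ_t^\top\big)\le V'(|m_t|^2)\|J_t\|_F^2+\log^2d\;\|\nabla^2H_\lambda(m_t)\|\,\|J_t\|^2.$$
The last term has expectation $o(1)$. Since $V$ is convex, the Hessian of $V(|m|^2)$ is at least $2V'(|m|^2)I$. Applying Itô's formula to both functions gives
$$\mathbb EH_\lambda(m_1)-H_\lambda(m_0)\le V(1)-V(|m_0|^2)+o(1)\le A_\psi\|\lambda\|_n+\epsilon+o(1).$$
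Repeat the argument with $-\lambda$ and let $\epsilon\to0$. ∎

### 3.3 The whole class

Let $\mathcal G_\beta=\{G\in\mathcal S_\beta-f^*:\|G\|_{L^2}\le\log^3d\}$.

**Lemma 3.4.** *With high probability, every $f\in\mathcal S_\beta$ with $\widehat L(f)\le\tau^2$ has $f-f^*\in\mathcal G_\beta$.*

*Proof.* We use the optimistic bound of [SST10], in the form of [BMR21, Theorem 2.2]. For a class bounded by $b$ with worst-case Rademacher complexity $\bar R$, it gives, with probability at least $1-1/n$ and uniformly over the class,
$$\|G\|_{L^2}^2\le C\big(\|G\|_n^2+\bar R^2\log^4n+b^2n^{-1}\log n\big).$$
The ball $\|G\|_\sigma\le(\beta+1)\sqrt{n/d}$ has $b=O(\sqrt n)$, and it has $\bar R=O(1)$ by contraction. Finally, $\|f-f^*\|_n\le3\tau$ with high probability. ∎

**Lemma 3.5.** *Let the $\lambda_i$ be i.i.d., bounded, centered and independent of $Z$. With high probability,*
$$\sup_{G\in\mathcal G_\beta}|\langle\lambda,G\rangle_n|\le\beta A_p\|\lambda\|_n+o(1).$$

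*Proof.* ReLU has no harmonic components of odd degree above one. Thus $P_{<p}G$ lies in a fixed space of dimension $O(d^{\max(1,p-2)})$. Expanding in an orthonormal basis of that space and using (1) gives
$$\mathbb E\sup_G|\langle\lambda,P_{<p}G\rangle_n|\le C\log^3d\,\sqrt{d^{\max(1,p-2)}/n}=o(1).$$

Let $\nu=\nu_0+\sum_kb_k\operatorname{Law}(\Phi_k)$ represent $\sqrt{d/n}\,G$. Here $\sum|b_k|\le\beta$ and $\|\nu_0\|_{TV}\le2d^{-\eta}$. Put $m_k=\mathbb E\Phi_k$. By Lemmas 3.2 and 3.3,
$$|\langle\lambda,P_{\ge p}G\rangle_n|\le\beta A_\psi\|\lambda\|_n+\Big|\sum_kb_kH_\lambda(m_k)\Big|+C\epsilon_0+o(1).\tag{3}$$

It remains to bound the middle term. We first show that $U=\sum_kb_k\phi_{m_k}$ is small in $L^2(\gamma)$. The Hermite coefficients of $\psi$ decay faster than exponentially. The even coefficients of $\sigma$ are nonzero and decay polynomially. By homogeneity, the Gaussian and spherical $L^2$ norms of $G$ agree. Therefore
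$$\Big\|\int\phi_w\,\nu(dw)\Big\|_{L^2(\gamma)}\le C_\psi\sqrt{d/n}\,\|G\|_{L^2}\le d^{-\eta}.$$

Let $w,w'$ be independent copies of $\Phi_k(g)$. By the Poincaré inequality, $w\cdot w'$ and $w\cdot m_k$ are within $2d^{-2\eta}$ of $|m_k|^2$ in $L^1$. Hence
$$\|\mathbb E\phi_w-\phi_{m_k}\|_{L^2(\gamma)}^2=\mathbb E\,\Xi(w\cdot w')-2\,\mathbb E\,\Xi(w\cdot m_k)+\Xi(|m_k|^2)\le C_\psi d^{-2\eta}.$$
It follows that $\|U\|_{L^2(\gamma)}\le C_\psi d^{-\eta}$.

The functions $U$ are uniformly bounded and have $K(d+1)$ parameters. Bernstein's inequality on a net of inverse polynomial mesh bounds the middle term of (3), uniformly, by
$$C_\psi\big(d^{-\eta}\sqrt{K\log d}+K\sqrt{d/n}\,\log d\big)=o(1).$$
Now let $\epsilon_0\to0$. ∎

## 4 Generalization at the threshold

A network at the threshold spends almost all of its weight on the samples with appreciable noise. The class of networks that do so has almost no capacity left on the other samples. On those samples the labels are nearly clean, and ordinary uniform convergence applies.

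*Proof of Theorem 2.3.* For part (a), it suffices to consider $f$ with $\widehat L(f)\le\tau^2$. Take $\lambda_i=\xi_i\mathbf 1\{|\xi_i|\le U\}$. Then
$$\langle\lambda,f-f^*\rangle_n\ge\|\lambda\|_n^2-\|\lambda\|_n\widehat L(f)^{1/2}.$$
Apply Lemmas 3.4 and 3.5, and let $U\to\infty$.

For part (b), write $\pi=\pi(u)$ and set
$$T=\{i:|\xi_i|\le u\},\qquad\lambda_i=\xi_i\mathbf 1\{u<|\xi_i|\le U\}.$$
Choose $U$ so that $\mathbb E\lambda_i^2\ge\tau^2-u^2\pi-\epsilon\tau^2$. With high probability, for every $f$ in the statement, $f-f^*$ belongs to
$$\mathcal H=\{G\in\mathcal G_\beta:\langle\lambda,G\rangle_n\ge\tau^2-u^2\pi-3\epsilon\tau^2\}.$$
Since $\lambda$ vanishes on $T$, this class is determined by $\xi$ and $(x_i)_{i\notin T}$.

Let $r_i$ be independent random signs for $i\in T$, and zero elsewhere. Fix $t>0$ and apply Lemma 3.5 to $\lambda+tr$ and $\lambda-tr$. For all $G\in\mathcal G_\beta$,
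$$\langle\lambda\pm tr,G\rangle_n\le(1+\epsilon)\tau\sqrt{\tau^2+t^2\pi}+o(1)\le(1+\epsilon)\tau^2+t^2\pi+o(1).$$
For $G\in\mathcal H$, subtraction gives
$$t\,|\langle r,G\rangle_n|\le t^2\pi+u^2\pi+4\epsilon\tau^2+o(1).$$
Take $t^2=u^2+4\epsilon\tau^2/\pi$. Since $|T|/n\to\pi$, with high probability
$$\sup_{G\in\mathcal H}\Big|\frac1{|T|}\sum_{i\in T}r_iG(x_i)\Big|\le2t+o(1).\tag{4}$$

Condition on $\xi$ and $(x_i)_{i\notin T}$. By contraction, the left side of (4) has bounded conditional second moment. Its conditional expectation is therefore also at most $2t+o(1)$, with high probability. The points $(x_i)_{i\in T}$ remain i.i.d., so symmetrization and contraction give
$$\mathbb E\sup_{G\in\mathcal H}\Big(\|G\|_{L^1}-\frac1{|T|}\sum_{i\in T}|G(x_i)|\Big)\le4t+o(1).$$
Functions in $\mathcal H$ are bounded by $O(\sqrt n)$ and have second moment at most $\log^6d$. By Bousquet's inequality [Bou02], the supremum exceeds its mean by $o(1)$ with high probability.

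Finally, for $G=f-f^*$, the average of $|G(x_i)|$ over $T$ is at most $u+\epsilon\tau/\sqrt\pi+o(1)\le2t+o(1)$. Hence $\|G\|_{L^1}\le7t$. ∎

## 5 From neurons to spikes

Both constructions begin with a distribution of neurons that correlate with a label vector $\lambda$. Correlation is not enough for interpolation. A single neuron has size of order one, while its component along $\lambda$ has size $\sqrt{d/n}$, so everything else must cancel. This section gives conditions for that cancellation.

Let $\lambda\ne0$ be deterministic, with entries in a fixed finite set and each value occurring with frequency bounded away from zero. Let $\mathcal V$ be the space of vectors that are constant on the level sets of $\lambda$.

A *rule* assigns a probability measure $\nu$ on $\mathbb S^{d-1}$ to $Z$ and a label vector. It is *regular at $\lambda$* if the following hold, uniformly over label vectors obtained by multiplying one entry of $\lambda$ by a number in $[0,1]$.

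- **(R1)** The measure $\nu$ depends only on $\sum_i\lambda_i\delta_{z_i}$. Rotating all the $z_i$ rotates $\nu$.
- **(R2)** For each fixed $q$, $\sup_{|e|=1}\|e\cdot w\|_{L^q(\nu)}\prec d^{-1/2}$.
- **(R3)** Each coordinate $\alpha$ of the input has a score $\ell_\alpha\in L^2(\nu)$, meaning that $\partial_\alpha\int F\,d\nu=\int F\ell_\alpha\,d\nu$ weakly for bounded $F$. The Fisher information matrices $(\int\ell_\alpha\ell_{\alpha'}\,d\nu)$ of $Z$, of $z_i$ and of the varied entry $\lambda_i$ satisfy
$$\|\mathcal I_Z\|_F\prec d/\sqrt n,\qquad\|\mathcal I_{z_i}\|\prec1/n,\qquad\mathcal I_{\lambda_i}\prec d/n.$$

**Theorem 5.1.** *Suppose a rule is regular at $\pm\lambda$, with outputs $\nu^\pm$. Suppose that, for a constant $W\in(0,1]$ and with high probability,*
$$\int H_{\pm\lambda}\,d\nu^\pm\ge(W-\epsilon_0)\|\lambda\|_n,\qquad\Big|\int H_\mu\,d\nu^\pm\Big|\le(W+\epsilon_0)\|\mu\|_n\quad\text{for all }\mu\in\mathcal V.\tag{5}$$
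*Then with high probability there is a function $R$ with $\|R\|_\sigma\le d^{-c}$ such that*
$$\Delta_0(x)=\sqrt{n/d}\,\Big(\frac14\int|w\cdot x|\,(\nu^+-\nu^-)(dw)-R(x)\Big)$$
*satisfies $\|\Delta_0\|_{L^2}=o(1)$ and $\|\Delta_0-W\lambda/\|\lambda\|_n\|_n\le C\sqrt{\epsilon_0}$. Here $c>0$ depends only on $\kappa$, and $C$ does not depend on $\psi$.*

*Proof.* Consider $\nu=\nu^+$; the other sign is identical. Let $F(x)=\frac12\int|w\cdot x|\,\nu(dw)$. Let $F^{(i)}$ be the same function with $\lambda_i$ set to zero. By (R1), it does not depend on $z_i$.

**Step 1: size in $L^2$.** For even $k$ with $2\le k\le p$, put $e_k=d^{1/2-k/4}n^{-1/4}$. We claim that
$$\|P_{\ge k}F\|_{L^2}\prec e_k,\qquad\|P_{\ge k}(F-F^{(i)})\|_{L^2}\prec e_kn^{-1/4}.\tag{6}$$

We first compare spherical and Gaussian projections. Let $G$ be positively homogeneous of degree one, let $Q$ be a polynomial, and let $\rho=|z|/\sqrt d$. Then
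$$G(x)-\mathbb E_\rho[\rho Q(\rho x)]=\mathbb E_\rho[\rho(G-Q)(\rho x)].$$
By Cauchy–Schwarz, the spherical distance from $G$ to polynomials of degree below $k$ is at most the Gaussian distance.

Let $\Xi_k(q)=\sum_{j\ge k}\mu_j(\sigma)^2q^j$, so that $|\Xi_k(q)|\le|q|^k$. For any set of coordinates with Fisher information $\mathcal I$, we obtain
$$\sum_\alpha\|\partial_\alpha P_{\ge k}F\|_{L^2}^2\le\iint\Xi_k(w\cdot w')\sum_\alpha\ell_\alpha(w)\ell_\alpha(w')\,d\nu\,d\nu\le\|(w\cdot w')^k\|_{L^2(\nu\otimes\nu)}\|\mathcal I\|_F.$$
The first factor on the right is $\prec d^{-k/2}$ by (R2).

Taking the coordinate $\lambda_i$ and integrating proves the second bound in (6). Taking all coordinates of $Z$ bounds the Hilbert–Schmidt norm of the derivative by $\prec e_k$. By (R1), $\mathbb E_ZP_{\ge k}F=0$. The first bound now follows from the vector-valued Gaussian Poincaré inequality in $L^q$ [Pis86].

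By (1), $e_p=\sqrt{d/n}\,(n/d^p)^{1/4}$ is smaller than $\sqrt{d/n}$ by a power of $d$.

**Step 2: fitted values depend only on the label.** Let $U_i=P_{\ge p}(F-F^{(i)})(x_i)$. By independence and (6), $P_{\ge p}F(x_i)-U_i$ has second moment $o(d/n)$.

We differentiate $U_1$ with respect to $z_1$ and $z_2$. The derivative through the measures, in a unit direction $e$, consists of terms
$$\int h(w\cdot x_1)\,(e\cdot\ell_{z_j})\,d\nu\prec n^{-1/2}.$$
The derivative through the evaluation point is an integral over $\lambda_1$ of
$$\int h'(w\cdot x_1)(e\cdot w)\,\ell_{\lambda_1}\,d\nu\prec d^{-1/2}\sqrt{d/n}.$$
Both bounds use (R2), (R3) and the polynomial growth of $h$ and $h'$, and both are uniform in $e$.

By the Poincaré inequality, $U_1$ is within $o(\sqrt{d/n})$ of $\mathbb E[U_1\mid z_3,\dots,z_n]$ in $L^2$. If $\lambda_1=\lambda_2$, then $U_2$ has the same conditional expectation, by (R1). This applies to every pair with equal labels. Thus the vector
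$$\mathbf u=\sqrt{n/d}\,\big(P_{\ge p}F(x_i)\big)_{i\le n}$$
is within $o(1)$ of its projection $\bar{\mathbf u}$ on $\mathcal V$, with high probability.

**Step 3: alignment.** Apply Lemma 3.2(a) to a basis of $\mathcal V$. For all $\mu\in\mathcal V$,
$$\langle\mu,\bar{\mathbf u}\rangle_n=\int H_\mu\,d\nu+O(\epsilon_0\|\mu\|_n).$$
By (5), $\|\bar{\mathbf u}\|_n\le W+C\epsilon_0$ and $\langle\lambda,\bar{\mathbf u}\rangle_n\ge(W-C\epsilon_0)\|\lambda\|_n$. Hence $\bar{\mathbf u}$ is within $C\sqrt{\epsilon_0}$ of $W\lambda/\|\lambda\|_n$.

**Step 4: low degrees.** The constant component of $F$ is the same for $\nu^+$ and $\nu^-$, so it cancels. It remains to represent $P_kF$, for even $2\le k\le p-2$, with norm $d^{-c}$ and error $o(\sqrt{d/n})$.

Write $P_kF(x)=\langle T,x^{\otimes k}\rangle$ with $T$ symmetric and traceless. Then $\|T\|_F\asymp\|P_kF\|_{L^2}$. Let $T[x]$ denote contraction in one index. Using (6), independence of $T^{(i)}$ and $x_i$, and $n\ge d^2$,
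$$\|T[x_i]\|_F\le\|T^{(i)}[x_i]\|_F+\sqrt d\,\|T-T^{(i)}\|_F\prec e_k.$$
So $t:=\|T\|_F+\max_i\|T[x_i]\|_F\prec e_k$.

Take independent standard Gaussian vectors $g_1,\dots,g_{k-1}$ and signs $r_1,\dots,r_k$. Set
$$v=d^{-1/2}\sum_{j<k}r_jg_j+r_k\,T[g_1,\dots,g_{k-1}]/t.$$
Polarization gives
$$\langle T,x^{\otimes k}\rangle=\frac{t\,d^{(k-1)/2}}{k!}\,\mathbb E\big[r_1\cdots r_k\,(v\cdot x)^k\big].\tag{7}$$
By Gaussian hypercontractivity, $|v|$ and each $v\cdot x_i$ have bounded moments of every fixed order. The same is true of $v\cdot x$ for an independent test point.

The function $S(a)=\mathbb E|a+\mathsf N(0,1)|$ is even, has bounded derivatives, and has nonzero even derivatives at zero. For any fixed $J\ge k$, solving a Vandermonde system gives constants $b_0,\dots,b_J$ with
$$\Big|\rho^{-k}\sum_{j=0}^Jb_jS(j\rho a)-a^k\Big|\le C\rho^{2J+2-k}a^{2J+2}\quad\text{for all }\rho>0,\ a\in\mathbb R.$$
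On the sphere, $S(j\rho\,v\cdot x)=\mathbb E_g|(j\rho v+g/\sqrt d)\cdot x|$. This is a network of norm at most $2(1+j\rho|v|)$.

Substitute into (7). The resulting network has norm
$$\prec\rho^{-k}d^{(k-1)/2}e_k=\rho^{-k}(d^k/n)^{1/4}.$$
By (1), this is at most $d^{-c}$ if $\rho$ is a sufficiently small negative power of $d$. Taking $J$ large makes the error $o(\sqrt{d/n})$, on the sample and in $L^2$. Let $R$ be half the difference of these networks for the two signs, summed over $k$. ∎

## 6 Efficient interpolation

We generate neurons by a randomized version of Subag's Hessian ascent [Sub21]. As in [JSS25], a resolvent takes the place of the top eigenspace.

Let $\lambda$ be as in Section 5, with $\|\lambda\|_n\to s>0$ and $|\sum_i\lambda_i|\le\sqrt{nd}$. Fix an integer $N$, and put $\delta=1/N$ and $q_t=t\delta$. Let $\varsigma_t$ be the semicircle law of variance $s^2\Xi''(q_t)$.

Choose a nonreal $\zeta_t$ close to a point just inside the upper edge of $\varsigma_t$. Choose $c_t$ so that $\chi_t(a)=c_t\operatorname{Im}(a-\zeta_t)^{-1}$ satisfies
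$$\int\chi_t^2\,d\varsigma_t=1,\qquad\int a\,\chi_t(a)^2\,\varsigma_t(da)\ge2s\sqrt{\Xi''(q_t)}-\delta.$$

With independent standard Gaussian vectors $g_0,\dots,g_N$, start from $m_1=\sqrt\delta\,g_0/|g_0|$ and iterate
$$v_t=\sqrt{\delta/d}\;\chi_t(M_\lambda(m_t))\,g_t,\qquad m_{t+1}=\sqrt{q_{t+1}}\,\frac{m_t+v_t}{|m_t+v_t|},\qquad1\le t<N.\tag{8}$$
Let $\Phi(g)$ be the unit vector in the direction of $m_N+\sqrt{\delta/d}\,g_N$, and let $\nu$ be its law given $Z$. Since $M_\lambda$ is even, $\Phi$ is odd and has mean zero.

Given the past, each $v_t$ is Gaussian with covariance at most $CI/d$. Thus $|m_t+v_t|\ge|m_t|/2$ with very high probability. By induction, $e\cdot m_t\prec d^{-1/2}$ for every fixed unit vector $e$, uniformly in $Z$. The covariance is also at least $c(1+\|M_\lambda\|)^{-4}I/d$, so the normalizations have polynomially bounded negative moments.

**Lemma 6.1.** *If $N$ is large enough, then $\int H_\lambda\,d\nu\ge(A_\psi-\epsilon_0)\|\lambda\|_n$ with high probability.*

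*Proof.* Lemma 3.2(c) and concentration of Gaussian quadratic forms give, with very high probability,
$$|v_t|^2=\delta+o(1),\qquad v_t^\top M_\lambda(m_t)v_t\ge\delta\big(2s\sqrt{\Xi''(q_t)}-\delta\big)-o(1).$$
Both $v_t\cdot m_t$ and $v_t\cdot\nabla H_\lambda(m_t)$ are $\prec d^{-1/2}$. Lemma 3.1(a) and the bound on $\sum_i\lambda_i$ give $\|M_\lambda\|\prec1$. So we may replace $M_\lambda$ by $\nabla^2H_\lambda$ in the quadratic form.

Consider the remainder in the second-order Taylor expansion of $\phi_{m+v}(z)$, indexed by $(m,v/\sqrt\delta)$ with $|v|\le2\sqrt\delta$. Clip $v\cdot z/\sqrt\delta$ at $\pm\log n$. With very high probability this changes none of the terms arising in (8), and its effect on the mean is negligible. Lemma 3.1(b) applies with $r=C\delta^{3/2}$, where $C$ does not depend on $\delta$. By Lemma 3.2(b), the normalization in (8) costs $o(1)$. Hence
$$H_\lambda(m_{t+1})-H_\lambda(m_t)\ge s\delta\sqrt{\Xi''(q_t)}-C\delta^{3/2}-o(1).$$
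The first and last steps cost $O(\sqrt\delta)$. Summing gives $H_\lambda(\Phi)\ge sA_\psi-O(\sqrt\delta)$ with very high probability. Since $H_\lambda$ is bounded, we can average over $g$. ∎

To bound the Fisher information we need one Gaussian estimate. For a centered Gaussian variable $Y$, say that $\theta(Y)$ has *rank at least $k$* if $\mathbb E\theta^{(l)}(Y)=0$ for $0\le l<k$.

**Lemma 6.2.** *Let $Y_1,\dots,Y_4$ be centered and jointly Gaussian, with bounded variances and with covariances at most $\rho\le1$ in absolute value. Let $\theta_j$ be smooth, with derivatives of polynomial growth. If $\theta_j(Y_j)$ has rank at least $k_j$, then*
$$\Big|\mathbb E\prod_j\theta_j(Y_j)\Big|\le C\rho^{\sum_jk_j/2}.$$

**Lemma 6.3.** *The rule (8) is regular, and $\Phi$ is stable with high probability.*

*Proof.* Conditions (R1) and (R2) follow from the construction and the bounds above.

**Derivatives of one step.** The resolvent $\mathsf G=(M_\lambda-\zeta_t)^{-1}$ has differential $-\mathsf G\,(dM_\lambda)\,\mathsf G$. Thus the differential of $v_t$, with $g_t$ fixed, is a sum of two terms $J\,(dM_\lambda)\,u$. Here $\|J\|\le C$, and $u$ is the real or imaginary part of $\mathsf Gg_t/\sqrt d$.

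Given the past, $u$ is Gaussian with covariance at most $CI/d$. So $|u|\le C$ and $\max_i|u\cdot z_i|\le\log n$ with very high probability. We may therefore clip $u\cdot z$ when applying Lemma 3.1.

Write $m=m_t$ and $\theta=\partial_s^2\phi(q_t,\cdot)$. Then
$$M_\lambda(m)u=\frac1{\sqrt{nd}}\sum_i\lambda_i\Theta(z_i),\qquad\Theta(z)=\theta(m\cdot z)\big((u\cdot z)z-u\big).$$
The derivative of this sum in $m$ has operator norm $\prec1$. Indeed, its mean is bounded because $|\sum\lambda_i|=O(\sqrt{nd})$, and Lemma 3.1(a) bounds its fluctuation. Consequently $\|\partial m_{t+1}/\partial m_t\|\prec1$. It follows that $\|D\Phi\|\prec d^{-1/2}$, which proves stability.

The Jacobian of $\Theta$ in $z$ is
$$\partial\Theta=za^\top+bI-\theta'\,um^\top,\qquad a=\theta'\,(u\cdot z)\,m+\theta u,\qquad b=\theta\,(u\cdot z),\tag{9}$$
where $\theta$ and $\theta'$ are evaluated at $m\cdot z$. By the chain rule, $\partial_{z_i}m_N$ is a sum of boundedly many terms
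$$(nd)^{-1/2}\lambda_i\,J\,\partial\Theta(z_i),$$
where $\|J\|\prec1$ and $J$ does not depend on $i$. The derivative $\partial_{\lambda_i}m_N$ has the same form, with $\Theta(z_i)$ in place of $\lambda_i\partial\Theta(z_i)$.

**Information about one sample.** The final Gaussian step provides the scores
$$\ell_\alpha=\mathbb E\big[\sqrt{d/\delta}\;g_N\cdot\partial_\alpha m_N\,\big|\,\Phi,Z\big].$$
Therefore $\mathcal I\preceq(d/\delta)\,\mathbb E_g[(Dm_N)^\top Dm_N]$. We have $|\Theta(z_i)|\prec\sqrt d$. For a fixed unit vector $e$, we have $a\cdot e\prec d^{-1/2}$, so $|\partial\Theta(z_i)e|\prec1$. These moment bounds over $g$ are uniform in $e$, and they give the last two estimates in (R3).

**Information about $Z$.** Use tildes for an independent run on the same data. Then
$$\|\mathcal I_Z\|_F^2\le(d/\delta)^2\,\mathbb E_{g,\tilde g}\|D_Zm_N(D_Z\tilde m_N)^\top\|_F^2.$$
It suffices to prove
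$$\Big\|\frac1n\sum_i\lambda_i^2\,\partial\Theta(z_i)\,\partial\tilde\Theta(z_i)^\top\Big\|_F\prec d/\sqrt n.\tag{10}$$
By Lemma 3.1(a), applied uniformly over $(m,u,\tilde m,\tilde u)$, the centered sum has operator norm $\prec\sqrt{d/n}$. Its Frobenius norm therefore satisfies (10).

The mean is a bounded multiple of $\mathbb E_z[\partial\Theta\,\partial\tilde\Theta^\top]=\alpha I+B$, where $B$ has matrix rank at most four. The vectors $m,u,\tilde m,\tilde u$ have pairwise inner products at most $\rho\prec d^{-1/2}$. We apply Lemma 6.2 to their inner products with $z$.

Since $\theta$ has rank at least $p-2$, the scalar factors in $a$, $b$ and $\theta'$ have total ranks at least $p-2$, $p-1$ and $p-3$. An inner product between vectors from different runs contributes a factor $\rho$, which counts as two more units. Gaussian integration by parts either pairs two free copies of $z$ into $I$, or replaces a free $z$ by a derivative at the cost of one unit. Up to transposition, the terms are as follows.

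| Term | Units in $\alpha$ | Units in $B$ |
|---|---|---|
| $(a\cdot\tilde a)zz^\top$ | $2p-2$ | $2p-4$ |
| $b\tilde b\,I$ | $2p-2$ | |
| $\tilde b\,za^\top$ | | $2p-4$ |
| $\tilde\theta'(a\cdot\tilde m)z\tilde u^\top$ | | $2p-4$ |
| $b\tilde\theta'\,\tilde m\tilde u^\top$ | | $2p-4$ |
| $\theta'\tilde\theta'(m\cdot\tilde m)u\tilde u^\top$ | | $2p-4$ |

Thus $|\alpha|\le C\rho^{p-1}$ and $\|B\|_F\le C\rho^{p-2}$. The mean has Frobenius norm $\prec d^{1-p/2}$, which is at most $d/\sqrt n$ by (1). ∎

*Proof of Theorem 2.4.* Quantize the noise symmetrically to a finitely valued $\lambda$, with $\mathbb E(\xi_i-\lambda_i)^2$ sufficiently small. With high probability, $\lambda$ satisfies the assumptions of this section. Condition on it, and choose $\epsilon_0$ and then $N$.

Lemma 6.1 gives the first condition in (5), with $W=A_\psi$. Since $\mathbb E\Phi=0$, Lemma 3.3 on a finite net of the unit sphere of $\mathcal V$ gives the second. Take $\Delta=\|\lambda\|_n\Delta_0/A_\psi$ in Theorem 5.1. Because $|a|=\sigma(a)+\sigma(-a)$, this function consists of four stable populations and a remainder. The remainder is absorbed in $f_0$ when $\eta<c$. Taking the approximation errors small enough gives the three stated properties.

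For the algorithm, sample $\nu^\pm$ by running (8). Each tensor $T$ in (7) is a known multiple of the traceless part of $\int w^{\otimes k}\,d\nu^\pm$. It can be estimated to any inverse polynomial accuracy, and the correction $R$ is then an explicit expectation that can also be sampled. This yields a network of polynomial width that approximates $\Delta$.

Finally, draw $m$ of its neurons with probabilities proportional to their absolute weights. Each unit neuron has bounded empirical and population norm. The expected squared error in both norms is therefore $O(n/(md))$, and $m=O_\epsilon(n/d)$ suffices. Repeating the draw and keeping the best result gives high probability. ∎

## 7 Interpolants that do not generalize

We now select neurons without regard to computation. Let $\Gamma$ be the centered Gaussian field on $\mathbb S^{d-1}$ with covariance $\Xi(w\cdot w')/d$. For a field $H$ and $b>0$, define its free energy as $(bd)^{-1}\log\int e^{bdH(w)}\,dw$, where $dw$ is the uniform probability measure.

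The function $\Xi$ is even and entire, so two known results apply.

1. **Ground state** [CS17, Theorem 1 and equation (8)]. We have $\mathbb E\max\Gamma\to E_\psi$. The limiting expected free energy tends to $E_\psi$ as $b\to\infty$.
2. **Disorder chaos** [CHHS15]. Take two copies of $\Gamma$ with correlation in $(0,1)$, and fix $b,\epsilon>0$. Restrict their joint partition function to $|w\cdot w'|>\epsilon$. The upper limit of the resulting expected free energy is strictly less than twice the limiting free energy of one copy.

These results transfer to $H_\lambda$. Suppose $\|\lambda\|_n\to s$, and replace the summands $\psi(w\cdot z_i)$, one at a time, by Gaussian fields with the same covariance. The first two Taylor terms agree in expectation. For a Gibbs average $\langle\cdot\rangle$ and $|t|\le1$,
$$\big|\partial_t^3\log\langle e^{tX}\rangle\big|\le8\,\langle|X|^3e^{|X|}\rangle\langle e^{|X|}\rangle.$$
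The right side has bounded expectation for either kind of summand. The total change in an expected free energy is therefore $O(b^2\sqrt{d/n})$.

This argument also applies to the restricted pair, and in the presence of independent added fields. By the Efron–Stein inequality, the variance due to $Z$ is $O(1/d)$. At $b=\log^2d$, the free energy is within $o(1)$ of the maximum, since the fields have polynomial Lipschitz constants. Thus, for every bounded deterministic $\mu$, with high probability,
$$\max_{|w|=1}H_\mu(w)=E_\psi\|\mu\|_n+o(1).\tag{11}$$

Let $\mathcal C$ be the set of probability measures on the sphere such that
$$\int\exp\big(d(e\cdot w)^2/\log d\big)\,\nu(dw)\le3\quad\text{for all unit vectors }e.$$
This set is convex, weakly compact and rotation invariant. Define a rule by
$$\nu=\operatorname*{argmax}_{\nu'\in\mathcal C}\Big\{\Lambda\int H_\lambda\,d\nu'-\mathrm{KL}(\nu'\,\|\,dw)\Big\},\qquad\Lambda=d\log^2d.\tag{12}$$
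The maximizer exists and is unique.

**Lemma 7.1.** *The rule (12) is regular.*

*Proof.* Conditions (R1) and (R2) are immediate. Let $\nu,\tilde\nu$ be the maximizers for fields $H,\tilde H$, with densities $\varrho,\tilde\varrho$. Each is an information projection on $\mathcal C$. Adding the two Pythagorean inequalities [Csi75] gives
$$\int(\varrho-\tilde\varrho)\log(\varrho/\tilde\varrho)\le\Lambda\int(H-\tilde H)(\varrho-\tilde\varrho).$$
The left side is at least $4\|\sqrt\varrho-\sqrt{\tilde\varrho}\|_2^2$. By Cauchy–Schwarz,
$$4\|\sqrt\varrho-\sqrt{\tilde\varrho}\|_2\le\Lambda\,\|(H-\tilde H)(\sqrt\varrho+\sqrt{\tilde\varrho})\|_2.$$
So $\sqrt\varrho$ is a locally Lipschitz $L^2$-valued function of the input, and is differentiable almost everywhere. The scores $2\,\partial\sqrt\varrho/\sqrt\varrho$ satisfy
$$\mathcal I\preceq\Lambda^2\int\partial H_\lambda(w)\,\partial H_\lambda(w)^\top\,\nu(dw),$$
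where $\partial$ is the gradient in the relevant input coordinates.

We have $\partial_{\lambda_i}H_\lambda=\psi(w\cdot z_i)/\sqrt{nd}$ and $\partial_{z_i}H_\lambda=\lambda_i\psi'(w\cdot z_i)w/\sqrt{nd}$. Together with (R2), these give the last two bounds in (R3). For the first, note that
$$\langle\partial_ZH_\lambda(w),\partial_ZH_\lambda(w')\rangle=\frac{w\cdot w'}d\cdot\frac1n\sum_i\lambda_i^2\psi'(w\cdot z_i)\psi'(w'\cdot z_i).$$
By Lemma 3.1(a), the average differs from $\|\lambda\|_n^2\Xi'(w\cdot w')$ by $\prec\sqrt{d/n}$, uniformly. Since $|\Xi'(q)|\le C|q|^{p-1}$, (R2) and (1) give
$$\|\mathcal I_Z\|_F\prec d^2\,d^{-3/2}\big(d^{-(p-1)/2}+\sqrt{d/n}\big)\le2d/\sqrt n.\qquad∎$$

Chaos yields many nearly orthogonal near-maximizers, as in [Cha14]. The next proof moves them slightly to obtain a measure in $\mathcal C$.

**Lemma 7.2.** *With high probability, the measure (12) satisfies $\int H_\lambda\,d\nu\ge sE_\psi-o(1)$.*

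*Proof.* Fix $b,t,\epsilon>0$. Let $\mu$ be the Gibbs measure proportional to $\exp(bd(H_\lambda+t\Gamma))$, averaged over an independent $\Gamma$.

The mean energy of a Gibbs measure is at least its free energy. By Jensen's inequality, adding $t\Gamma$ does not decrease the expected free energy. Hence $\int H_\lambda\,d\mu$ is at least the free energy of $H_\lambda$ minus $t\,\mathbb E\max\Gamma$. This is arbitrarily close to $sE_\psi$ when $b$ is large and $t$ is small.

Disorder chaos, transferred as above, and Gaussian concentration in the two added fields give, with high probability over $Z$,
$$(\mu\otimes\mu)(|w\cdot w'|>\epsilon)\le e^{-c'd}$$
for some $c'>0$.

Put $\vartheta^2=c'd$. Let $Q$ be the law of $\vartheta w+g$, where $w\sim\mu$ and $g\sim\gamma$ are independent. Then
$$\mathrm{KL}(Q\,\|\,\gamma)\le\log\iint e^{\vartheta^2w\cdot w'}\,d\mu\,d\mu\le\epsilon\vartheta^2+\log2.$$
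By Talagrand's transport inequality [Tal96], there is a coupling with $g'\sim\gamma$ such that
$$\mathbb E|\vartheta w+g-g'|^2\le2\epsilon\vartheta^2+2\log2.$$
Set $\bar w=\mathbb E[g'\mid w]/\vartheta$. Jensen's inequality gives
$$\mathbb E|\bar w-w|^2\le3\epsilon,\qquad\mathbb E\exp\big(\vartheta^2(e\cdot\bar w)^2/4\big)\le\sqrt2\quad\text{for }|e|=1.$$

Normalize $\bar w$ if $|\bar w|\ge1/2$, and otherwise replace it by a uniform point. Then spread the result uniformly over a cap of radius $1/d$. The resulting law $\mu'$ belongs to $\mathcal C$ for large $d$ and has relative entropy $O(d\log d)$. It is also within $O(\sqrt\epsilon)$ of $\mu$ in transport distance.

By Lemma 3.2(b), passing from $\mu$ to $\mu'$ loses $O(\sqrt\epsilon)$ in energy. Comparing $\nu$ with $\mu'$ in (12) loses a further $O(1/\log d)$. ∎

*Proof of Theorem 2.5.* Let $\lambda$ be a finite quantization of $\xi-e$. Lemmas 7.1 and 7.2, together with (11) on a finite net in $\mathcal V$, verify the assumptions of Theorem 5.1 with $W=E_\psi$. Take
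$$f=f^*+e+\|\lambda\|_n\Delta_0/E_\psi.$$
The constant $e$ has variation norm $O(1)$, because averaging a ReLU over uniform $w$ gives a positive constant. The result follows by taking the quantization fine enough and then $\epsilon_0$ small enough. ∎

## 8 Conclusions and open directions

For two-layer ReLU networks, noise can be fitted at two different prices. The constant $E_p$ determines the norm at which a fit exists, and $A_p$ determines the weight at which a stable fit exists. The same constant $A_p$ limits the capacity of stable networks, which is why paying the higher price does no harm. Several questions remain.

**Gradient descent.** Theorem 2.3 covers any procedure whose output lies in $\mathcal S_\beta$. We have not shown that gradient descent is stable up to interpolation, or that it reaches the threshold. Nor have we excluded all polynomial-time algorithms below the threshold.

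**Finite width.** Theorem 2.3 concerns infinite-width networks and averages over the random seed. A version for a single run with $O(n)$ interacting parameters would have to control the fluctuation around that average.

**Sharper conclusions.** Our constructions achieve any fixed positive training error, rather than zero. Theorem 2.3 controls $L^1$ error and clipped square error. For continuous noise and unknown $f^*$, an efficient end-to-end procedure would need a version of Theorem 2.4 that tolerates estimated residuals.

## A Auxiliary proofs

### A.1 The constants

*Proof of Lemma 2.2.* Rescaling $\varphi$ shows that
$$E_p^2=\inf_\varphi\int D_p\varphi\int\varphi^{-1}.$$
Concavity gives $\varphi(q)\ge(1-q)\varphi(0)$. Near-minimizers in (2) are therefore uniformly bounded, also under small $L^1$ perturbations of $D_p$. This proves continuity of the second functional. Continuity of the first follows from $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$.

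Next,
$$\frac12\int\Big(D_p\varphi+\frac1\varphi\Big)-A_p=\frac12\int\Big(\sqrt{D_p\varphi}-\varphi^{-1/2}\Big)^2.$$
For $p=2$, the function $D_2^{-1/2}\propto(1-q^2)^{1/4}$ is concave. Taking $\varphi=D_2^{-1/2}+\epsilon$ gives $E_2=A_2$. For $p\ge4$, we have $D_p(0)=0$. Boundedness of $\varphi$ then keeps the right side away from zero, so $E_p>A_p$.

It remains to consider large $p$. The coefficients in (2) decrease, so $D_p(q)\le q^{p-2}D_2(q)$ and $A_p\le Cp^{-3/4}$. Also, $D_p\ge c\sqrt p$ on $[1-2/p,1)$.

Put $\varphi_0=\varphi(1-1/p)$. Monotonicity gives $\int D_p\varphi\ge c\varphi_0p^{-1/2}$. Concavity gives $\varphi(q)\le p(1-q)\varphi_0$ for $q\le1-1/p$, so $\int\varphi^{-1}\ge\log p/(p\varphi_0)$. Hence $E_p^2\ge cp^{-3/2}\log p$. ∎

### A.2 Uniform estimates

*Proof of Lemma 3.1.* The Lipschitz assumption reduces both statements to a net of mesh $d^{-C}$, whose logarithmic size is $O(d\log d)$. Part (a) follows from Bernstein's inequality.

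For part (b), chain through nets of mesh $2^{-j}$ for $j\le C\log d$. By Bernstein's inequality, all links at level $j$ contribute at most
$$C\big(r2^{-j}\sqrt j+j\sqrt{d/n}\,\log^Cd\big)$$
with very high probability. Sum over $j$. ∎

*Proof of Lemma 3.2.* **(a)** We have $h=\sigma-Q$, where $Q$ is a polynomial of degree at most $\max(1,p-2)$. Its coefficients converge to those of $\sigma-\sigma_{\ge p}$.

Let $\bar h$ be $h$ with its argument clipped at $\pm\log n$, and consider $\bar h(w\cdot x)-\psi(w\cdot z)$. Its mean is smaller than any power of $d$. Its $L^2$ norm, and that of its derivative along any great circle, are at most $\epsilon_0+o(1)$. Lemma 3.1(b) therefore proves the claim for $\bar h$.

To remove the clipping, use a union bound over subsets. With very high probability, for all $I\subseteq[n]$ and all unit $w$,
$$\sum_{i\in I}(w\cdot x_i)^2\le C(d+|I|\log n).$$
For $I=\{i:|w\cdot x_i|>\log n\}$, the left side is at least $|I|\log^2n$, and hence is at most $C'd$. The clipping error is thus $O(d^{\max(1,p/2-1)}/\sqrt{nd})$, which is $o(1)$ by (1).

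**(b)** Apply Lemma 3.1(b) to $\phi_{m+ra}-\phi_m$, with $|a|\le1$ and $r$ fixed. Apply Lemma 3.1(a) to the first and second directional derivatives of $\phi_m$. All of these functions are centered.

**(c)** Fix $m\ne0$ and condition on the values $m\cdot z_i$. On $m^\perp$, both matrices compress to
$$B=\frac1{\sqrt{nd}}\sum_ic_i(\bar z_i\bar z_i^\top-I).$$
Here the $\bar z_i$ are independent standard Gaussian vectors and the $c_i$ are bounded. By Lemma 3.1, $n^{-1}\sum c_i^2=v(m)+o(1)$, uniformly in $m$.

We use the spectrum and resolvent universality theorems for unbounded summands in [BvH24, Section 2.2]. They apply to a sum of independent centered symmetric matrices with $\|\mathbb EB^2\|=O(1)$, provided that the largest summand and $\sup_{|a|=|b|=1}\|a^\top Bb\|_{L^2}$ are polynomially small. They show that the extreme eigenvalues and the expected spectral distribution are asymptotic to those of the Gaussian matrix with the same covariance.

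Here the two small parameters are $O(\sqrt{d/n})$ and $O(d^{-1/2})$, and the Gaussian matrix is a scaled GOE matrix. So $B$ has asymptotic edge $2\sqrt{v(m)}$ and a semicircular spectrum.

We now make this uniform in $m$. The set $\{\|\bar Z\|\le3\sqrt n\}$ has probability at least $1-e^{-cn}$. On this set, $\bar Z\mapsto B$ is $C/\sqrt d$-Lipschitz in Frobenius norm. The average of the top $k$ eigenvalues is therefore $C/\sqrt{kd}$-Lipschitz, and a normalized Lipschitz spectral statistic is $C/d$-Lipschitz.

Take $k=\lceil\log^2d\rceil$. Gaussian concentration, applied to Lipschitz extensions, bounds the probability of a fixed deviation by $e^{-cd\log^2d}+e^{-cn}$. This permits a union bound over a net of mesh $d^{-C}$. Eigenvalue interlacing and polynomial Lipschitz continuity in $m$ complete the proof. ∎

### A.3 Products of weakly correlated Gaussian variables

*Proof of Lemma 6.2.* Multiply all off-diagonal covariances by $t\in[0,1]$, and let $\Psi(t)$ be the resulting expectation. By Gaussian integration by parts, $\Psi^{(l)}(t)$ is a sum of terms, each containing $l$ covariances and $2l$ derivatives distributed among the $\theta_j$. Thus $|\Psi^{(l)}|\le C\rho^l$.

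At $t=0$ the variables are independent. If $2l<\sum_jk_j$, some factor in every term has been differentiated fewer than $k_j$ times, so $\Psi^{(l)}(0)=0$. Taylor's theorem gives the bound. ∎
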